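# Optimal Control for Platooning on Multi-Leg Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

A truck at a highway station can wait for a passing platoon or pay to drive alone. For a single station, a threshold rule is known to be optimal. We ask how good this rule remains when the trip has $n$ legs, each with its own station. Trucks arrive with probability $p$ per slot and platoons on leg $k$ with probability $q_k$, all independently. Waiting costs $1$ per slot, and every leg driven alone costs the same amount $\kappa$.

For fixed $\kappa$, we show that a planner who controls all stations and knows the entire future has optimal average cost $\sum_k\varphi(p,q_k)+O(\sqrt n)$, where $\varphi$ is the positive root of an explicit quadratic. Using the single-station rule everywhere costs at most $2\sum_k\varphi(p,q_k)$, and the constant $2$ is sharp. We also treat control without foresight, for identical legs with $q<p$, $\kappa\to\infty$ and $n=O(\log\kappa)$. There, a policy with one threshold for the whole route minimizes the avoidable part of the cost to first order.

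## 1 Introduction

Trucks save fuel by driving in platoons, but joining a platoon takes time. Gomides, Kranakis, Lambadaris and Viniotis [1] studied this trade-off at a station that platoons pass at random, each with room for one more truck. They found that a truck should leave alone only when the queue exceeds a threshold.

On a long trip, a truck changes highways and faces this choice repeatedly. The decisions are coupled, because the departures from one station are the arrivals at the next. A vehicular network could coordinate the stations and announce platoons in advance. It is therefore natural to ask how much such a network could save over applying the rule of [1] at each station separately.

### 1.1 Related Work

The model of [1] is a discrete-time relative of Naor's queue [2]. In [3, 4], the authors studied a single queue whose controller sees the future. In [5, 6], the authors studied several hubs at which trucks form platoons with one another, using dynamic programming and approximations.

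With one truck, our planner's problem is the first-passage model solved in [7]. With many trucks, it concerns unions of increasing subsequences, the subject of Greene's theorem [8]. In [9], Sjöstrand proved a variational principle for dense families of such subsequences in the plane and conjectured its local rate. The tableau formulas of Section 3 are discrete relatives of that rate.

In [10], the authors studied a Markov chain on rectangular tableaux that arises in box-ball systems. They found its stationary law and expressed its mean "energy" through Schur functions. We use their chain. In [11], its transition map was described through matrices acting on a Grassmannian, which is the closest antecedent of our Lemma 5. Lemma 1 and part of Lemma 8 are versions of Burke's output theorem [12, 13].

### 1.2 Model Novelty and Main Contributions

Unlike [1, 3, 4], we consider many stations in series. Unlike [5, 6], we keep the platoons exogenous. Our contributions are as follows:

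- For arbitrary platoon rates and a common solo cost, we determine the optimal cost under full coordination and foresight, up to an explicit error of order $\sqrt n$ (Theorem 1).
- We deduce that, as the route grows, coordination and foresight together save at most half the cost of local thresholds. This bound is sharp (Corollary 1).
- For identical legs with scarce platoons, large $\kappa$ and $n=O(\log\kappa)$, we give a first-order optimal policy without foresight (Theorem 2).

Section 2 formulates the problem. Section 3 solves it for periodic timetables. Section 4 treats the average cost problem. Section 5 gives numerical values, and Section 6 concludes.

## 2 Model and Control Problem Formulation

Station $k$ lies at the start of leg $k$, for $1\le k\le n$. In each slot, a truck arrives at station 1 with probability $p$, and a platoon passes station $k$ with probability $q_k$. All these events are independent, $0<p,q_k<1$, and $\kappa>0$. A platoon can take one truck along one leg. As in [1], a station dispatches at most one truck per slot.

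Travel times are fixed, and we remove them by shifting the stations' clocks. A truck that leaves station $k$ in slot $t$ is then available at station $k+1$ in slot $t$.

### 2.1 The Markovian Decision problem

Let $B_k$ be the set of platoon slots at station $k$, with indicator $B_k(t)$. Let $D_0(t)$ count the truck arrivals up to slot $t$, and let $D_k(t)$ count the departures from station $k$. All counts start at zero. Writing $\Delta D(t)=D(t)-D(t-1)$, the constraints are
$$\Delta D_k(t)\in\{0,1\},\qquad D_0\ge D_1\ge\dots\ge D_n .$$
The number of waiting trucks is $Q(t)=D_0(t)-D_n(t)$, and slot $t$ costs
$$c(t)=Q(t)+\kappa\sum_{k=1}^n(1-B_k(t))\,\Delta D_k(t).$$
We minimize $\limsup_{L\to\infty}L^{-1}\,\mathbb E\sum_{t\le L}c(t)$ over three classes of policies.

- A *clairvoyant* policy may use all past and future arrivals. The optimal cost is $J^{\rm cl}$.
- An *online* policy may use the arrivals at all stations up to the current slot, on the shifted clocks. In real time, this means that downstream platoons are announced one travel time ahead. The optimal cost is $J^{\rm on}$.
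- A *local* policy applies a threshold rule at each station. The optimal cost is $J^{\rm loc}$.

Clearly $J^{\rm cl}\le J^{\rm on}\le J^{\rm loc}$.

Since $Q$ rises by at most one per slot, $Q(L)^2\le2\sum_{t\le L}Q(t)$. Every policy of finite average cost therefore satisfies
$$\mathbb E\,Q(L)=O(\sqrt L).\tag{1}$$

### 2.2 Local threshold policies

For a platoon rate $q$, put $a=p(1-q)$, $b=q(1-p)$ and $A=a/b$. Table 1 describes a station with threshold $m$ and queue length $x$.

| Event | Probability | Next state | Departure |
|---|---|---|---|
| Nothing arrives | $(1-p)(1-q)$ | $x$ | none |
| Platoon only | $b$ | $(x-1)^+$ | with the platoon, if $x>0$ |
| Truck only | $a$ | $\min(x+1,m)$ | alone, if $x=m$ |
| Both | $pq$ | $x$ | with the platoon |

*Table 1: One slot at a threshold station.*

The stationary law is $f_m(x)\propto A^x$ on $\{0,\dots,m\}$, and the average cost is
$$J_m=\sum_x xf_m(x)+\kappa af_m(m).$$
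Let $J^*(p,q)=\inf_mJ_m$.

**Lemma 1.** $J^{\rm loc}=\sum_kJ^*(p,q_k)$.

*Proof.* Start a station in the law $f_m$. The probability that nothing departs and the next state is $x\ge1$ equals
$$af_m(x-1)+(1-p)(1-q)f_m(x)=(1-p)f_m(x).$$
For $x=0$ it equals $(1-p)f_m(0)$. So the departure indicator is Bernoulli($p$) and independent of the next state. By induction, the departures are i.i.d. Bernoulli($p$).

Each station thus sees the input of [1], and the costs add. The initial state does not affect the average cost, since the joint chain is finite and can always reach the empty state. ∎

Define $\varphi=\varphi(p,q)$ as the positive root of
$$\varphi^2+\bigl(1+\kappa(q-p)\bigr)\varphi-\kappa p(1-q)=0,\qquad\text{equivalently}\qquad \frac a\varphi-\frac b{\varphi+1}=\frac1\kappa.\tag{2}$$

**Lemma 2.** We have $J^*\le2\varphi$ and $0\le\partial\varphi/\partial p\le\kappa$.

*Proof.* Let $\alpha=\varphi/(1+\varphi)$ and $\gamma(x)=(1-\alpha)\alpha^x$, a geometric law with mean $\varphi$. By (2), $a-b\alpha=\varphi/\kappa$, so $\alpha<A$. The weights
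$$\theta_m=\frac{\gamma(m)-\gamma(m+1)/A}{f_m(m)}$$
are therefore positive, and telescoping gives $\sum_m\theta_mf_m=\gamma$. Hence $\sum_m\theta_m=1$ and
$$J^*\le\sum_m\theta_mJ_m=\varphi+\kappa a(1-\alpha/A)=2\varphi .$$
Differentiating (2) gives $\partial\varphi/\partial p=\kappa(\varphi+1-q)/(\varphi+\kappa a/\varphi)$. This lies in $[0,\kappa]$, because $\kappa a/\varphi\ge1$. ∎

## 3 Characterization of the Optimal Periodic Schedule

In this section, the timetable repeats every $L$ slots, so $B_k\subseteq[L]=\{1,\dots,L\}$. We send $N$ trucks per period, where $1\le N\le L$, and we assume that $r=L/\kappa$ is an integer.

A *profile* is a map $D:\mathbb Z\to\mathbb Z$ with $\Delta D\in\{0,1\}$ and $D(t+L)=D(t)+N$. The pointwise maximum and minimum of two profiles are profiles. Put
$$\sigma(D)=\sum_{t\in[L]}D(t),\qquad\langle D,B\rangle=\sum_{t\in B}\Delta D(t).$$
A *schedule* is a sequence of profiles $D_0\ge\dots\ge D_n$. Its cost per period is
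$$\sigma(D_0)-\sigma(D_n)+\kappa\sum_k\bigl(N-\langle D_k,B_k\rangle\bigr).\tag{3}$$
Let $F$ be the minimum of (3), with $D_0$ also chosen freely.

We read a list $w=(B_1,\dots,B_n)$ as a word, writing each set in decreasing order. A *chain* is a weakly increasing subsequence, so it takes at most one letter from each set. We read a semistandard tableau with entries in $[L]$ as the list of its columns. We use three standard facts [8, 14].

- Every word is Knuth equivalent, written $\equiv$, to exactly one tableau.
- The largest total length of $N$ disjoint chains in a word is the number of boxes in the first $N$ rows of that tableau (Greene's theorem).
- Let $\mu$ be a shape. Both $(T,B)\mapsto TB$ and $(B,T)\mapsto BT$ are bijections from pairs of a tableau $T$ of shape $\mu$ and a set $B$ of size $s$ onto the tableaux whose shape is $\mu$ plus $s$ boxes in distinct rows (Pieri's rule).

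For a profile $Y$, define
$$\Gamma_w(Y)=\max\Bigl\{\sum_k\langle D_k,B_k\rangle:\ D_1\ge\dots\ge D_n\ge Y,\ D_k(0)=Y(0)\text{ for all }k\Bigr\}.$$

**Lemma 3.** Let $y_1<\dots<y_N$ be the jumps of $Y$ in $[L]$. Then $\Gamma_w(Y)$ is the largest total length of $N$ disjoint, possibly empty chains of $w$ such that chain $i$ has all its letters at most $y_i$. It depends only on the Knuth class of $w$.

*Proof.* Given the profiles, let $x_{k,i}$ be the $i$-th jump of $D_k$ in $[L]$. For each $i$, the values $x_{k,i}$ that lie in $B_k$ form a chain bounded by $y_i$.

Conversely, given the chains, let $x_{k,i}$ be the first letter of chain $i$ taken from $B_k,\dots,B_n$, or $y_i$ if there is none. Put $x_{n+1,i}=y_i$. Suppose that $x_{k,i}=x_{k,i'}=t$ for some $i\ne i'$, with $k$ maximal. One of these two trucks has a time greater than $t$ at index $k+1$, so we can raise its time at index $k$ by one. No occupied slot is vacated, and the process terminates. The resulting times are the jumps of admissible profiles that use every letter of the chains.

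The Knuth moves are $xzy\leftrightarrow zxy$ for $x\le y<z$, and $yxz\leftrightarrow yzx$ for $x<y\le z$. Such a move can only break a chain of the form $uxzv$.

- If $y$ is unused, replace this chain by $uxyv$ in the first move and by $uyzv$ in the second.
- If $y$ lies in a chain $u'yv'$, use $uxyv'$ and $u'zv$ in the first move, and $uxv'$ and $u'yzv$ in the second.

Each new chain respects the bound of the old chain whose tail, $v$ or $v'$, it inherits. ∎

The function
$$V_w(Y)=\max_{X\ge Y}\bigl[\Gamma_w(X)-rX(0)\bigr]$$
is therefore also Knuth invariant. It is the maximum of $\sum_k\langle D_k,B_k\rangle-rh$ over integers $h$ and profiles $D_1\ge\dots\ge D_n\ge Y$ with $D_k(0)=h$ for all $k$.

Let $\mathcal T$ be the set of tableaux with $N$ rows of length $r$. For $T\in\mathcal T$ with columns $C_1,\dots,C_r$, let $H_k$ be the profile with jump set $C_k$ and $H_k(0)=0$. Then $H_1\ge\dots\ge H_r$.

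**Lemma 4.** Let $T\in\mathcal T$.

(i) $V_T(Y)=\Gamma_T(Y)-rY(0)$.

(ii) The maximum defining $V_T(Y)$ has a maximizer with $D_1=H_1+h$.

*Proof.* (i) Take admissible profiles with $h=Y(0)+d$, where $d\ge0$. For $i\le N-d$, their $i$-th chain is bounded by $y_{i+d}$. There are at most $d$ other chains, each with at most $r$ letters. Discarding these and applying Lemma 3 gives $\sum_k\langle D_k,C_k\rangle-rd\le\Gamma_T(Y)$. The reverse inequality follows by taking $d=0$.

(ii) Take any maximizer. The function $E_k=D_k-H_k$ is periodic, and $N-\langle D_k,C_k\rangle$ is its number of downward steps per period. Let $h'=\min_k\max_tE_k(t)\ge h$, attained at $k=k^*$. Define
$$D_k'=H_k+h'\quad(k\le k^*),\qquad D_k'=\max(D_k,H_k+h')\quad(k\ge k^*).$$
The two definitions agree at $k^*$. The new profiles are ordered, dominate $Y$, and equal $h'$ at $0$.

Each $E_k$ takes the value $h$ and some value at least $h'$. The change therefore removes at least $h'-h$ of its downward steps and creates none. The total gain is at least $r(h'-h)$, which pays for raising $h$ to $h'$. ∎

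For $T\in\mathcal T$ and $B\subseteq[L]$, Pieri's rule gives a unique pair $(B',T')$ with $T'\in\mathcal T$ and
$$TB\equiv B'T'.$$
The map $(T,B)\mapsto(T',B')$ is a bijection, and $|B'|=|B|$. The product has shape $((r+1)^j,r^{N-j},1^i)$, where $i+j=|B|$. The next lemma shows that this map is one step of dynamic programming along the route.

**Lemma 5.** For every profile $Y$,
$$\max_{D\ge Y}\bigl[V_T(D)+\langle D,B\rangle\bigr]=V_{T'}(Y)+j.$$

*Proof.* By Lemma 4(i), the left side equals $V_{TB}(Y)$, and hence $V_{B'T'}(Y)$. In this proof, $C_k$ and $H_k$ refer to $T'$. By Greene's theorem, the largest total length of $N$ disjoint chains of $B'T'$ is $Nr+j$.

*Upper bound.* Take profiles $D_0\ge D_1\ge\dots\ge D_r\ge Y$ for the list $B'T'$, with common value $h$ at $0$. For $k\ge1$, let $D_k^+$ and $D_k^-$ be the maximum and minimum of $D_k$ and $H_k+h$. Then
$$\langle D_k^+,C_k\rangle+\langle D_k^-,C_k\rangle=\langle D_k,C_k\rangle+N.$$
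The profiles $D_0,D_1^-,\dots,D_r^-$ collect at most $Nr+j$ letters. The profiles $D_1^+,\dots,D_r^+$ collect at most $V_{T'}(Y)+rh$ letters. Adding these bounds gives $V_{B'T'}(Y)\le V_{T'}(Y)+j$.

*Lower bound.* Let $j'$ be the largest number of letters of $B'$ that can be matched to distinct letters of $C_1$ that are at least as large. Covering the word $B'C_1$ requires $|B'|+N-j'$ chains. By Dilworth's theorem, this word has a strictly decreasing subsequence of that length.

Together with $C_2,\dots,C_r$, this gives $r$ decreasing subsequences that miss only $j'$ letters of $B'T'$. A chain meets each of them at most once, so $Nr+j\le Nr+j'$.

By Lemma 3, there is then a profile $D_0\ge H_1$ with $D_0(0)=0$ and $\langle D_0,B'\rangle\ge j$. Placing $D_0+h$ before the maximizer from Lemma 4(ii) gives $V_{B'T'}(Y)\ge V_{T'}(Y)+j$. ∎

Let $e(q)$ be the mean of $j$ when $T$ is uniform on $\mathcal T$ and $B$ contains each slot independently with probability $q$.

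**Lemma 6.** Suppose that each $B_k$ contains each slot of $[L]$ independently with probability $q_k$. Then, for every $n$,
$$\Bigl|\mathbb EF-\kappa\sum_k\bigl(N-e(q_k)\bigr)\Bigr|\le2LN.\tag{4}$$
Moreover, if $L\to\infty$ with $\kappa$ fixed and $N/L\to p\in(0,1)$, then $\kappa(N-e(q))/L\to\varphi(p,q)$.

*Proof.* Choose $T_0$ uniformly and independently of the timetable. Let $T_k$ and $j_k$ be obtained from $(T_{k-1},B_k)$ as above. The bijection preserves $|B|$, so every $T_k$ is uniform, as in [10]. Hence $\mathbb Ej_k=e(q_k)$.

Iterating Lemma 5 gives
$$\max_{D_1\ge\dots\ge D_n\ge Y}\Bigl[V_{T_0}(D_1)+\sum_k\langle D_k,B_k\rangle\Bigr]=V_{T_n}(Y)+\sum_kj_k.\tag{5}$$
Since $\kappa r=L$, Lemma 4(i) gives $0\le\sigma(D)+\kappa V_T(D)\le2LN$ for all $D$ and $T$.

In (3), we may take $D_0=D_1$. Applying (5) with $Y=D_n$ shows that every schedule costs at least $\kappa\sum_k(N-j_k)-2LN$. A maximizer in (5) has $\sigma(D_n)\ge\sigma(Y)$, so it costs at most $\kappa\sum_k(N-j_k)+2LN$. This proves (4).

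Put $z=q/(1-q)$. The probability of $(j,i)$ is proportional to $z^{i+j}$ times the number of tableaux of shape $\lambda=((r+1)^j,r^{N-j},1^i)$. By Weyl's dimension formula, this number is proportional to the Vandermonde product of the integers $\lambda_s+L-s$, $1\le s\le L$. These integers form the set
$$\{0,\dots,L-N\}\cup\{L-N+r,\dots,L+r\}$$
with the two points $u=L+r-j$ and $v=L-N-i$ removed. The probability is therefore $(u-v)\,\omega(j)$ times a function of $i$ alone, where
$$\omega(j)=\frac{z^j\,(N+r-j-1)!}{j!\,(N-j)!\,(L+r-j)!}.$$
Since $r\le u-v\le r+L$, the law of $j$ is within a factor $1+\kappa$ of the normalized weights $\omega$.

The ratio
$$\frac{\omega(j+1)}{\omega(j)}=\frac{z(N-j)(L+r-j)}{(j+1)(N+r-j-1)}$$
decreases in $j$. When $j/L\to x$, it converges to
$$\frac{z(p-x)(1+\kappa^{-1}-x)}{x(p+\kappa^{-1}-x)},$$
which decreases strictly from $\infty$ to $0$ on $(0,p)$. Let $x_0$ be the point at which this limit equals $1$. The weights decay geometrically outside any neighbourhood of $j/L=x_0$, so $e(q)/L\to x_0$. Substituting $x_0=p-\varphi/\kappa$ turns the equation for $x_0$ into (2). ∎

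## 4 The Average Cost problem

### 4.1 Long routes

The error in (4) is of order $L$ per slot. To pass to non-periodic traffic, we need an error per slot that does not grow with $L$.

Allow real-valued profiles with $0\le\Delta D\le1$. If $\theta$ is uniform on $[0,1)$, then $\lfloor D_k+\theta\rfloor$, $0\le k\le n$, is an integer schedule whose mean is the real schedule. Since (3) is linear, this rounding preserves the expected cost.

Let $g(X,Y)$ be the least cost of a real schedule with $D_0=X$ and $D_n=Y$. Put
$$\ell(t)=Nt/L,\qquad\Lambda=\kappa\sum_k\bigl(N-e(q_k)\bigr).$$

**Lemma 7.** For $L$ sufficiently large in terms of $n$ and $\kappa$, there is a deterministic $d\in[0,\kappa n]$ such that
$$\Lambda-\kappa L\sqrt n\le\mathbb EF\qquad\text{and}\qquad\mathbb E\,g(\ell,\ell-d)\le\Lambda+\kappa L\sqrt n .$$

*Proof.* We always have $F\le\kappa nL$. So $F$ is the minimum of $g(X,Y)$ over the integer pairs $X\ge Y$ with $X(0)=0$ and $\sigma(X)-\sigma(Y)\le\kappa nL$. There are at most $4^L(\kappa n+1)$ such pairs, which is at most $e^{2L}$ for large $L$.

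Changing one of the $nL$ platoon indicators changes $g$ by at most $\kappa$. The bounded differences inequality [15] gives
$$\mathbb E\,e^{s(\mathbb Eg-g)}\le e^{s^2\kappa^2nL/8}.$$
The expected maximum of $\mathbb Eg-g$ over all the pairs is therefore at most $\kappa L\sqrt n$. Hence some fixed pair satisfies $\mathbb Eg(X,Y)\le\mathbb EF+\kappa L\sqrt n$.

The function $\mathbb Eg$ is convex. It is unchanged when both arguments are shifted in time or raised by the same constant. Averaging the pair over its $L$ time shifts makes both profiles affine, so
$$\mathbb Eg(\ell,\ell-d)\le\mathbb EF+\kappa L\sqrt n,\qquad d=\bigl(\sigma(X)-\sigma(Y)\bigr)/L.$$

Now repeat the route $K$ times, with independent timetables. Restricting a schedule to each copy shows that the optimal expected cost is at least $K\,\mathbb EF$. Concatenating schedules with affine ends shows that it is at most $K\,\mathbb Eg(\ell,\ell-d)$. By (4), it equals $K\Lambda+O(1)$. Letting $K\to\infty$ gives
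$$\mathbb EF\le\Lambda\le\mathbb Eg(\ell,\ell-d),$$
and both claims follow. ∎

**Theorem 1.** For all $n$, $\kappa$, $p$ and $q_1,\dots,q_n$,
$$-\kappa\sqrt n\ \le\ J^{\rm cl}-\sum_{k=1}^n\varphi(p,q_k)\ \le\ \kappa\sqrt n+\sqrt{\kappa n/2}+1 .$$

*Proof.* The cost $J^{\rm cl}$ is $n$-Lipschitz in $\kappa$, so we may assume that $\kappa$ is rational. We let $L\to\infty$ through values for which $L/\kappa$ is an integer.

*Lower bound.* Take any policy of finite cost, and let $N=\lfloor pL\rfloor$. For $0\le t\le L$, put
$$D_k'(t)=\max\{\min(D_k(t),N),\ N-L+t\}.$$
These functions run from $0$ to $N$, so they extend to a periodic schedule. Its waiting cost is no larger than that of the policy.

The difference $D_k'-\min(D_k,N)$ is nondecreasing, and it rises in every slot in which $D'_k$ jumps but $D_k$ does not. Station $k$ therefore has at most $(N-D_k(L))^+$ new departure slots. Hence
$$F\le\sum_{t\le L}c(t)+\kappa n\bigl(|N-D_0(L)|+Q(L)\bigr).$$
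By (1), the last term has mean $O(\sqrt L)$. Lemmas 6 and 7 now give the lower bound.

*Upper bound.* Let $\delta=(8\kappa n)^{-1/2}$. If $p+\delta\ge1$, dispatch every truck immediately. By Lemma 2, this costs at most
$$\sum_k\kappa(1-q_k)=\sum_k\varphi(1,q_k)\le\sum_k\varphi(p,q_k)+n\kappa\delta,$$
which suffices.

Otherwise, let $N=\lfloor(p+\delta)L\rfloor$. In each block of $L$ slots, take a real schedule attaining $g(\ell,\ell-d)$ for that block's platoons. Round it, using the same $\theta$ in all blocks. Then replace each profile on $[0,L]$ by its maximum with $(N-L+t)^+$.

This last step leaves the input $\lfloor\ell+\theta\rfloor$ unchanged and makes every profile run from $0$ to $N$. It adds no waiting, and it adds at most $d+1$ new departure slots per station. The blocks now concatenate into a schedule for virtual trucks that enter at the jumps of $\lfloor Nt/L+\theta\rfloor$. Its mean cost per slot is at most
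$$\Lambda/L+\kappa\sqrt n+\kappa n(d+1)/L.$$

Let each real truck wait at station 1 for the first unassigned virtual truck, and then copy its moves. The number of real trucks awaiting assignment in slot $t$ is at most
$$1+\max_{s\le t}\sum_{u=s+1}^t\bigl(\Delta D_0(u)-N/L\bigr).$$
By Kingman's bound [16], a random walk with drift $-\eta<0$ and step variance $s^2$ has expected supremum at most $s^2/(2\eta)$. Letting $L\to\infty$, we obtain
$$J^{\rm cl}\le\sum_k\varphi(p+\delta,q_k)+\kappa\sqrt n+1+\frac1{8\delta}.$$
Lemma 2 completes the proof, since $n\kappa\delta+1/(8\delta)=\sqrt{\kappa n/2}$. ∎

**Corollary 1.** Every route satisfies $J^{\rm loc}\le2J^{\rm cl}+2\kappa\sqrt n$. For identical legs,
$$\lim_{n\to\infty}\frac{J^{\rm cl}}n=\varphi(p,q),\qquad\lim_{n\to\infty}\frac{J^{\rm loc}}{J^{\rm cl}}=\frac{J^*(p,q)}{\varphi(p,q)}\le2,$$
and the constant $2$ cannot be lowered.

*Proof.* The bounds and limits follow from Lemmas 1 and 2 and Theorem 1.

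For sharpness, fix $\kappa>1$ and $q=1/\kappa$, and let $p\to0$. Then $J_0=\kappa a$, while every $m\ge1$ has $J_m\ge A/(1+A)\sim\kappa a$. Thus $J^*\sim\kappa a$. By (2), $\varphi\sim\kappa a/2$. ∎

For balanced traffic, $p=q$, we have $J_m=m/2+\kappa a/(m+1)$ and $\varphi(\varphi+1)=\kappa a$. The ratio $J^*/\varphi$ then tends to $\sqrt2$ as $\kappa\to\infty$.

### 4.2 Online control with scarce platoons

Now fix $q_k=q<p$ for all $k$, so that $A>1$. Let $W(t)$ be the number of platoons that pass unused in slot $t$, over all stations. By (1), any finite average cost equals
$$n\kappa(p-q)+\limsup_{L\to\infty}\frac1L\,\mathbb E\sum_{t\le L}\bigl[Q(t)+\kappa W(t)\bigr].$$
We call the second term the *avoidable cost*.

Set $R_{n+1}=D_0$ and $R_k(0)=0$. For $k=n,\dots,1$, define
$$R_k(t)=\max\{R_k(t-1)+B_k(t),\ R_{k+1}(t)\}.$$
The *route-wide threshold policy* with threshold $m$ is
$$D_k=\min\{(R_k-m)^+,\ D_0\}.\tag{6}$$
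It is feasible and online, and it keeps at most $m$ trucks waiting on the entire route.

Let $S_n$ be a sum of $n$ independent geometric variables with tails $\mathbb P(G\ge x)=A^{-x}$. Define also
$$\mathcal L(s)=\max_{0=t_{n+1}\le\dots\le t_1=s}\ \sum_k\bigl|B_k\cap(t_{k+1},t_k]\bigr|,\qquad Z(\tau)=\max_{0\le s\le\tau}\bigl[\mathcal L(s)-D_0(s)\bigr].$$

**Lemma 8.** The variable $R_1(t)-D_0(t)$ has the law of $Z(t)$. The increasing limit $Z(\infty)$ has the law of $S_n$.

*Proof.* For the first claim, unfold the recursion for $R_1(t)$. Then reverse time and the order of the identical legs.

For the second, put $G_k=R_k-R_{k+1}$, so that
$$G_k(t)=\bigl(G_k(t-1)+B_k(t)-\Delta R_{k+1}(t)\bigr)^+.$$
If $\Delta R_{k+1}$ is i.i.d. Bernoulli($p$), this queue has stationary law $\gamma(x)\propto A^{-x}$. In stationarity,
$$\mathbb P\bigl(\Delta R_k(t)=0,\ G_k(t)=x\bigr)=(1-q)\bigl[(1-p)\gamma(x)+p\gamma(x+1)\bigr]=(1-p)\gamma(x).$$
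As in Lemma 1, $\Delta R_k$ is i.i.d. Bernoulli($p$), and its values up to time $t$ are independent of $G_k(t)$. The product law $\gamma^{\otimes n}$ is therefore stationary for $(G_1,\dots,G_n)$.

The zero state is aperiodic and reachable from every state, so the chain converges to this law. Finally, $\sum_kG_k=R_1-D_0$. ∎

The Cramér rate function of the geometric law is
$$I(x)=x\ln\frac{Ax}{1+x}+\ln\frac{A}{(A-1)(1+x)}.$$
For $\nu>0$, let $\psi(\nu)$ be the root of $\nu I(\psi/\nu)=1$ with $\psi>\nu/(A-1)$. Put $\psi(0)=1/\ln A$.

**Theorem 2.** Fix identical legs with $q<p$. Let $\kappa\to\infty$ and $n/\ln\kappa\to\nu\in[0,\infty)$. The optimal avoidable cost among online policies is $(\psi(\nu)+o(1))\ln\kappa$, and policy (6) attains it for a suitable $m$. The optimal avoidable cost among local policies is $(1+o(1))\,n\ln\kappa/\ln A$.

*Proof.* Write $\psi=\psi(\nu)$. For each small $\varepsilon>0$, there is $\eta>0$ such that, for large $\kappa$,
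$$\mathbb P\bigl(S_n>(\psi+\varepsilon)\ln\kappa\bigr)\le\kappa^{-1-\eta},\qquad\mathbb P\bigl(S_n>(\psi-\varepsilon)\ln\kappa\bigr)\ge\kappa^{-1+\eta}.\tag{7}$$
For $\nu>0$, this is Cramér's theorem. For $\nu=0$, the first bound is Chernoff's, and the second follows from a single summand.

*Upper bound.* Under (6), once $D_0(t)>m$, a platoon at station $k$ can go unused only if $R_k(t)-D_0(t)>m$. Since $R_k\le R_1$, Lemma 8 bounds the avoidable cost by
$$m+n\kappa\,\mathbb P(S_n>m).$$
Take $m=\lceil(\psi+\varepsilon)\ln\kappa\rceil$ and apply (7).

*Lower bound.* Let $\mathcal L_t$ and $Z_t$ be the versions of $\mathcal L$ and $Z$ formed from the slots after $t$. Suppose that no platoon goes unused in $(t,t+\tau]$. Following a maximizing path from leg $n$ to leg 1 gives, for $s\le\tau$,
$$D_0(t+s)\ge D_1(t+s)\ge D_n(t)+\mathcal L_t(s).$$
Hence $Z_t(\tau)\le Q(t)$.

For an online policy, $Z_t(\tau)$ is independent of $Q(t)$. Therefore, for every $m$,
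$$\mathbb E\Bigl[Q(t)+\frac\kappa\tau\sum_{u=t+1}^{t+\tau}W(u)\Bigr]\ge\min\Bigl\{m,\ \frac\kappa\tau\,\mathbb P(Z(\tau)>m)\Bigr\}.\tag{8}$$
Averaging over $t$ shows that the right side bounds the avoidable cost from below.

Put $\rho=\sqrt{1-(\sqrt a-\sqrt b)^2}<1$. Chernoff's bound for each path, followed by a union bound, gives
$$\sum_{s>\tau}\mathbb P\bigl(\mathcal L(s)>D_0(s)\bigr)\le\sum_{s>\tau}\binom{s+n-1}{n-1}\rho^{2s}\le\frac{\rho^\tau}{(1-\rho)^n}.$$
This is at most $\kappa^{-2}$ for some $\tau=O(\ln\kappa)$. By Lemma 8, it follows that $\mathbb P(Z(\tau)>m)\ge\mathbb P(S_n>m)-\kappa^{-2}$. With $m=\lfloor(\psi-\varepsilon)\ln\kappa\rfloor$, (7) shows that the minimum in (8) equals $m$ for large $\kappa$.

*Local policies.* A station with threshold $m$ has mean queue length between $m-1/(A-1)$ and $m$. It leaves platoons unused at rate $bf_m(0)=\Theta(A^{-m})$. Its optimal avoidable cost is thus $\ln\kappa/\ln A+O(1)$, and Lemma 1 finishes the proof. ∎

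In particular, for fixed $n$ and $\kappa\to\infty$, online coordination divides the avoidable cost by $n$.

## 5 Numerical results

Table 2 evaluates the formulas for the three scenarios considered in [1]. The entries are long-route costs per leg. They are computed from $J_m$ and (2), without simulation.

| $p$ | $q$ | $\kappa$ | Best threshold | Local cost $J^*$ | Clairvoyant cost $\varphi$ | Ratio |
|---|---|---|---|---|---|---|
| 0.50 | 0.50 | 10 | 1 | 1.750 | 1.158 | 1.51 |
| 0.40 | 0.80 | 5 | 2 | 0.195 | 0.128 | 1.53 |
| 0.45 | 0.65 | 20 | 4 | 0.771 | 0.566 | 1.36 |

*Table 2: Local thresholds compared with full coordination and foresight.*

In these scenarios, the largest possible saving on a long route lies between about 27% and 35%.

## 6 Conclusion and Future Research

We studied the platooning station of [1] as one stage of a longer trip. Local thresholds compose exactly, the clairvoyant cost per leg on a long route solves a quadratic equation, and the two differ by at most a factor of two. In the regime of Theorem 2, one route-wide threshold minimizes the avoidable online cost to first order.

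Three questions remain open.

- The lower bound in Theorem 1 is informative only when $\kappa\sqrt n$ is small compared with $\sum_k\varphi(p,q_k)$. We have not proved $J^{\rm cl}\ge\sum_k\varphi(p,q_k)$, which would give the factor two on short routes as well.
- The online optimum for balanced traffic is not determined here.
- Legs with different solo costs fall outside the tableau argument.
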